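# THE EXACT PRICE OF ESTIMATING THE WEIGHTS IN COPULA MODEL AVERAGING

Claude

*Autonomous unpublished manuscript*

Liu, Long, Zhang, and Li (2019) proved that a cross-validated average of a fixed number of copulas is asymptotically optimal when the smallest attainable squared loss grows faster than $T^{1/2}$. We study the excess over that smallest loss, choosing the weights by projecting the empirical distribution function onto the convex hull of the fitted copulas. For i.i.d. observations with continuous margins, the mean excess is below $5/24$ for every sample size $T\ge3$, every dimension, and any number of candidates, however they are fitted. In this setting $5/24$ is the asymptotic minimax constant, and the minimax tail exponent of the excess is $(\sqrt2+\arctan\sqrt2)^2/2$. In dynamic location-scale models of fixed dimension with a smooth root-$T$ filter, regular marginal densities, and a positive continuous copula density, the excess obeys the same random bound up to an $o_p(1)$ term. In both settings, optimality holds as soon as the smallest loss diverges. No weighting rule is uniformly optimal if that loss is only required to exceed a constant. Under the same conditions on the filter and margins, the original cross-validation weights are optimal whenever the smallest loss dominates the number of folds and the squared instability of the candidates.

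## 1. INTRODUCTION

A copula describes how the components of a random vector depend on one another once their marginal distributions have been removed (see Nelsen, 2006). Any single parametric family allows only a narrow range of dependence patterns, so it is natural to fit several families and combine them. Liu, Long, Zhang, and Li (2019; hereafter LLZL) did this in the semiparametric dynamic models of Chen and Fan (2006), with weights chosen by $J$-fold cross-validation (CV). Their main theorem says that the squared loss of the resulting estimator, divided by the smallest loss over all weights, tends to one in probability.

That theorem fixes the number $K$ of candidates and leaves $K\to\infty$ as an open question. It requires smooth candidates with root-$T$ convergent parameter estimates. It also requires the smallest loss, summed over the $T$ observations, to grow faster than $T^{1/2}$, because the proof bounds the excess loss only by $O_p(T^{1/2})$.

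Related work has relaxed some of these requirements. Yu, Zhang, and Liang (2024) treated general losses and a diverging number of candidates, and Gong, He, and Zhang (2026) averaged conditional distributions under the maximum mean discrepancy (MMD). In our normalization, both retain an oracle risk of larger order than $T^{1/2}$. For i.i.d. data, Alquier, Chérief-Abdellatif, Derumigny, and Fermanian (2023) obtained a finite-sample oracle inequality for an arbitrary copula family. It concerns the unsquared MMD, and its remainder depends on the dimension. None of these results identifies the smallest excess loss that a weighting rule can guarantee.

This article identifies it for the loss of LLZL. We first replace CV by a projection. With i.i.d. data, the excess loss is then at most a random variable that does not involve the candidates and has mean below $5/24$. We next show that no rule can guarantee a smaller limiting mean or a better tail exponent. Both constants come from extremal problems over all copulas, which we solve explicitly. We then prove that, under regularity conditions on a dynamic model, estimating its conditional means and variances adds only $o_p(1)$ to the bound, even for an arbitrarily large set of candidates. Finally, we weaken the conditions under which the CV weights of LLZL are optimal.

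Several ingredients are classical. Choi and Bulgren (1968) estimated mixing proportions by least squares against the empirical distribution function, and Tsukahara (2005) studied minimum distance estimation of copulas. The projection inequality that starts our proof is standard in convex aggregation (Rigollet and Tsybakov, 2007; Bellec, 2018). Asymptotic minimaxity of the empirical distribution function was studied by Kiefer and Wolfowitz (1959) and Millar (1979), and our lower bound uses the Hájek–Le Cam method (van der Vaart, 1998, Ch. 8). The absence of a first-order filtering effect is known for copula parameters and for the empirical copula (Chen and Fan, 2006; Rémillard, 2017; Neumeyer, Omelka, and Hudecová, 2019). To our knowledge, the two constants, their minimaxity for the excess loss, and the filtering result for unrestricted sets of candidates are new.

Section 2 reviews the model and the CV estimator. Section 3 states the results, and Section 4 concludes. The conditions and all proofs are collected in the Appendix.

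## 2. AVERAGING COPULAS: A BRIEF REVIEW

Let $p\ge2$ and
$$Y_{it}=\mu_{it}(\beta_0)+\sigma_{it}(\beta_0)\varepsilon_{it},\qquad i=1,\dots,p,\quad t=1,\dots,T,$$
where $\mu_{it}$ and $\sigma_{it}>0$ are measurable with respect to the past information $\mathcal F_{t-1}$. The standardized innovations $\varepsilon_t$ are identically distributed, $\mathcal F_t$-measurable, and independent of $\mathcal F_{t-1}$. They have continuous margins $F_1,\dots,F_p$ and copula $C_0$. Put $U_{it}=F_i(\varepsilon_{it})$.

An estimator $\widehat\beta$ yields residuals $\widehat\varepsilon_{it}$. Let $\widetilde U_{it}$ be the rank of $\widehat\varepsilon_{it}$ within its series divided by $T+1$, with ties broken by time. We call the model *static* if the locations and scales, both true and fitted, are constant over time. The observations are then i.i.d., and the residuals have the same ranks as the innovations.

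The candidates $\widehat C_1,\dots,\widehat C_K$ are any copulas that depend measurably on the data, and $K$ may change with $T$. This includes the individual copulas and the fitted mixture used by LLZL. Let $\mathcal W$ be the unit simplex in $\mathbb R^K$, and define the $T$-vectors
$$\widehat{\mathbf C}_k=\{\widehat C_k(\widetilde U_t)\}_{t\le T},\qquad \widehat{\mathbf C}(\mathbf w)=\sum_kw_k\widehat{\mathbf C}_k,\qquad \mathbf C_0=\{C_0(U_t)\}_{t\le T}.$$
The loss of LLZL, the oracle loss, and the excess loss are
$$L_T(\mathbf w)=\|\widehat{\mathbf C}(\mathbf w)-\mathbf C_0\|^2,\qquad \ell_T=\min_{\mathbf w\in\mathcal W}L_T(\mathbf w),\qquad R_T(\mathbf w)=L_T(\mathbf w)-\ell_T .$$

For CV, split the time indices into nonrandom folds $B_1,\dots,B_J$. For $t\in B_j$, the $t$th entry of $\overline{\mathbf C}_k$ is the $k$th candidate, refitted without $B_j$ and evaluated at $\widetilde U_t$. The $t$th entry of $\widetilde{\mathbf C}$ is $|B_j|^{-1}\#\{s\in B_j:\widetilde U_s\le\widetilde U_t\}$, where vectors are compared componentwise. The CV weight $\widehat{\mathbf w}_{CV}$ minimizes $\|\sum_kw_k\overline{\mathbf C}_k-\widetilde{\mathbf C}\|^2$ over $\mathcal W$.

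## 3. THEORETICAL RESULTS

Define the $T$-vectors $\widehat{\mathbf F}$ and $\mathbf F^\circ$ by
$$\widehat F_t=\frac{\#\{s:\widetilde U_s\le\widetilde U_t\}}{T+1},\qquad F_t^\circ=\frac{\#\{s:U_s\le U_t\}}{T+1}.$$
We select the weights by
$$\widehat{\mathbf w}\in\operatorname*{argmin}_{\mathbf w\in\mathcal W}\|\widehat{\mathbf C}(\mathbf w)-\widehat{\mathbf F}\|^2. \tag{1}$$
This is a single quadratic program and involves no refitting. Its excess loss is governed by
$$Z_T=\|\mathbf F^\circ-\mathbf C_0\|,$$
which does not involve the candidates. Throughout,
$$\omega=\sqrt2+\arctan\sqrt2=2.3695\ldots.$$

**PROPOSITION 1.**

*(i) For every $T\ge3$, every $p$, and every copula $C_0$, $EZ_T^2<5/24$.*

*(ii) For every $x>0$,*
$$\limsup_{T\to\infty}\ \sup_{p,\,C_0}\ \Pr\Big\{Z_T>\sqrt{5/24}+\sqrt{2x}/\omega\Big\}\le e^{-x}.$$

The proof is in Appendix A.3. Our main result follows.

**THEOREM 1.** *Let the candidates and their number be arbitrary.*

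*(i) In the static model, $R_T(\widehat{\mathbf w})\le Z_T^2$ almost surely. In particular, for all $T\ge3$, $p$, and $K$,*
$$E\Big\{L_T(\widehat{\mathbf w})-\min_{\mathbf w\in\mathcal W}L_T(\mathbf w)\Big\}<\frac5{24}.$$

*(ii) In the dynamic model, under Conditions M.1 and M.2 of Appendix A.1, $R_T(\widehat{\mathbf w})=O_p(1)$.*

*(iii) If Condition M.3 also holds, then $R_T(\widehat{\mathbf w})\le Z_T^2+o_p(1)$.*

*In each case, $L_T(\widehat{\mathbf w})/\ell_T\to1$ in probability whenever $\ell_T\to\infty$ in probability.*

Appendix A.2 gives the proof. Conditions M.1–M.3 concern only the data generating process and the filter. Nothing is assumed about the convergence, smoothness, or misspecification of the candidates. The additive bounds therefore also apply to a correctly specified mixture, a case excluded by Condition C.4 of LLZL. In part (i), the dimension may grow with $T$ at any rate.

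We next show that Theorem 1 is sharp. Let $\mathcal P$ be the class of static models of dimension $p$. Below, $\inf_{\mathbf w}$ ranges over all measurable maps from the data to $\mathcal W$.

**THEOREM 2.** *Fix $p\ge2$ and $0<\epsilon<\omega^{-2}$.*

*(i) There is a finite set of nonrandom candidates, not depending on $T$, for which*
$$\liminf_{T\to\infty}\ \inf_{\mathbf w}\ \sup_{\mathcal P}\ ER_T(\mathbf w)\ge\frac5{24}-\epsilon.$$

*(ii) There is a pair of such candidates for which the left side in (i) is at least $\omega^{-2}-\epsilon$ and, for all $x>0$,*
$$\liminf_{T\to\infty}\ \inf_{\mathbf w}\ \sup_{\mathcal P}\ \Pr\{R_T(\mathbf w)>x\}\ge\Pr\{(\omega^{-2}-\epsilon)\chi_1^2>x\}.$$

*(iii) For the same pair and any $B,\delta>0$, there is $c>0$ such that*
$$\liminf_{T\to\infty}\ \inf_{\mathbf w}\ \sup_{\mathcal P}\ \Pr\{\ell_T\ge B,\ L_T(\mathbf w)\ge(1+c)\ell_T\}\ge1-\delta.$$

See Appendix A.4 for the proof, which uses only distributions with positive continuous densities on the unit cube. Adding a fitted mixture of the candidates, as LLZL do, leaves their convex hull and hence these bounds unchanged.

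Proposition 1 and Theorems 1 and 2 together give, for each fixed $p\ge2$,
$$\lim_{T\to\infty}\ \sup_{\text{candidates}}\ \inf_{\mathbf w}\ \sup_{\mathcal P}\ ER_T(\mathbf w)=\frac5{24}. \tag{2}$$
Let $r_T(x)$ be the same minimax quantity with $\Pr\{R_T(\mathbf w)>x\}$ in place of the mean. Then
$$\lim_{x\to\infty}\frac{\log\liminf_Tr_T(x)}{x}=\lim_{x\to\infty}\frac{\log\limsup_Tr_T(x)}{x}=-\frac{\omega^2}2 . \tag{3}$$
The rule (1) attains both limits. Two candidates already force a mean excess arbitrarily close to $\omega^{-2}\approx0.178$, while no number of candidates forces more than $5/24\approx0.208$. Part (iii) shows that the condition $\ell_T\to\infty$ cannot be replaced by $\ell_T\ge B$, however large $B$ is.

We finally return to the CV weights. Define
$$\Delta_T=\max_k\|\overline{\mathbf C}_k-\widehat{\mathbf C}_k\|,\qquad \zeta_T=\|\widetilde{\mathbf C}-\mathbf C_0\|,$$
and, for $K\ge2$,
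$$\rho_T=\min\Big\{T^{-1}\Big\|\sum_kd_k\widehat{\mathbf C}_k\Big\|^2:\ \sum_kd_k=0,\ \sum_k|d_k|=1\Big\}.$$
Thus $\Delta_T$ measures the instability of the candidates, and $\rho_T$ measures their affine independence.

**THEOREM 3.** *For all $T$, $K$, and $J$,*
$$R_T(\widehat{\mathbf w}_{CV})\le6(\Delta_T+\zeta_T)^2+8\Delta_T\sqrt{\ell_T}. \tag{4}$$
*If $\rho_T>0$, then also*
$$R_T(\widehat{\mathbf w}_{CV})\le12(\Delta_T+\zeta_T)^2+16\Delta_T^2/\rho_T. \tag{5}$$
*Under Conditions M.1 and M.2, $\zeta_T^2=O_p(J)$ for any sequence $J\le T$. Under these conditions, $L_T(\widehat{\mathbf w}_{CV})/\ell_T\to1$ in probability whenever $(J+\Delta_T^2)/\ell_T\to0$ in probability.*

The proof is in Appendix A.5. Inequality (4) contains the theorem of LLZL. Their Condition C.3 gives $\Delta_T^2=O_p(T^{1/2})$, their estimate (A.17) applied within folds gives $\zeta_T^2=O_p(T^{1/2})$, and their remaining conditions give $\ell_T/T^{1/2}\to\infty$ in probability.

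Suppose that M.1 and M.2 hold, $J$ is fixed, and the candidates are uniformly Lipschitz in their parameters. If refitting changes the parameter estimates by $O_p(a_T/\sqrt T)$ uniformly in $k$, then $\Delta_T=O_p(a_T)$. For a fixed number of root-$T$ estimators, CV is therefore optimal as soon as $\ell_T\to\infty$. Its excess loss is $O_p(1)$ if, in addition, $1/\rho_T=O_p(1)$. If $K$ grows and $a_T=\sqrt{\log K}$, it suffices that $\log K=o_p(\ell_T)$.

## 4. CONCLUSION

For i.i.d. data, the worst-case price of not knowing the best copula weights is asymptotically $5/24$, and a single projection attains it. For regular dynamic models, the same projection satisfies the same random bound up to $o_p(1)$.

All results concern the in-sample loss of LLZL. The minimax identities (2) and (3) are proved over static models, whereas the dynamic bound is asymptotic for each fixed data generating process. We do not claim the exact constants for the CV weights, nor do we determine the minimax mean for each fixed $K$.

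## APPENDIX

### A.1. Notations and Conditions

Write $\widehat\varepsilon_{it}=(\varepsilon_{it}-m_{it})e^{-s_{it}}$, where
$$m_{it}=\frac{\mu_{it}(\widehat\beta)-\mu_{it}(\beta_0)}{\sigma_{it}(\beta_0)},\qquad s_{it}=\log\frac{\sigma_{it}(\widehat\beta)}{\sigma_{it}(\beta_0)}.$$
Put $V_{it}=F_i(\widehat\varepsilon_{it})$. Bold symbols such as $\mathbf U_i$, $\widetilde{\mathbf U}_i$, and $\mathbf V_i$ collect the $i$th coordinates over time. Let $H^\circ$ be the empirical distribution function of $U_1,\dots,U_T$, and let $\mathbf w^*$ minimize $L_T$.

**Condition M.1.** The dimension $p$ and the law of $\varepsilon_t$ do not depend on $T$. Each $F_i$ has a density with $\sup_x(1+|x|)f_i(x)<\infty$.

**Condition M.2.** The parameter has fixed dimension and $\widehat b=\sqrt T(\widehat\beta-\beta_0)=O_p(1)$. There are $\mathcal F_{t-1}$-measurable matrices $A_{it}$ with $\{|A_{it}|^2\}$ uniformly integrable such that, for each $i$,
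$$\sum_{t=1}^T\big|(m_{it},s_{it})^\top-T^{-1/2}A_{it}\widehat b\big|^2=o_p(1).$$

**Condition M.3.** $C_0$ has a positive continuous density $c_0$ on $(0,1)^p$.

**Remark.** The expansion in M.2 follows from the mean value theorem when $\mu_{it}(\beta)/\sigma_{it}(\beta_0)$ and $\log\sigma_{it}(\beta)$ are stationary and continuously differentiable near $\beta_0$, with gradients dominated by a square integrable variable. Condition M.3 allows the density to vanish or diverge at the boundary.

We use two elementary facts. A copula is 1-Lipschitz in each coordinate. If $\mathbf u$ is an i.i.d. uniform sample of size $n$ with rank vector $\mathbf r$, then summing the variances of its order statistics gives
$$E\|\mathbf u-\mathbf r/(n+1)\|^2=\frac n{6(n+1)}<\frac16. \tag{A.1}$$

### A.2. Proof of Theorem 1

**Part (i).** Let $D=\sum_k(\widehat w_k-w_k^*)\widehat C_k$ and $\mathbf D=\{D(\widetilde U_t)\}_t$. The first-order condition for (1) gives $\langle\widehat{\mathbf C}(\widehat{\mathbf w})-\widehat{\mathbf F},\mathbf D\rangle\le0$. Hence
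$$0\le R_T(\widehat{\mathbf w})=2\langle\widehat{\mathbf C}(\widehat{\mathbf w})-\mathbf C_0,\mathbf D\rangle-\|\mathbf D\|^2\le2\langle\widehat{\mathbf F}-\mathbf C_0,\mathbf D\rangle-\|\mathbf D\|^2\le\|\widehat{\mathbf F}-\mathbf C_0\|^2. \tag{A.2}$$
In the static model $\widehat{\mathbf F}=\mathbf F^\circ$. Part (i) now follows from Proposition 1, whose proof is independent of this subsection.

**Part (ii).** We need a deterministic lemma about ranks.

**LEMMA A.1.** *Let $\mathbf r_i$ and $\mathbf r_i'$, $i\le p$, be permutations of $1,\dots,n$. Put $N_t=\#\{s:r_{is}\le r_{it}\text{ for all }i\}$, and define $N_t'$ likewise. Then*
$$\|\mathbf N'-\mathbf N\|\le\sqrt2\sum_i\|\mathbf r_i'-\mathbf r_i\|. \tag{A.3}$$
*If $\mathbf r$ and $\mathbf r'$ are rank vectors of $\mathbf x,\mathbf x'\in\mathbb R^n$, with ties broken in any way, then*
$$\frac{\|\mathbf r'-\mathbf r\|}{n+1}\le2\|\mathbf x'-\mathbf x\|+2\Big\|\mathbf x-\frac{\mathbf r}{n+1}\Big\|. \tag{A.4}$$

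*Proof.* For (A.3), it suffices to change one coordinate from $\mathbf r$ to $\mathbf r'$. Let
$$a_t=\#\{s:r_s<r_t,\ r_s'>r_t'\},\qquad b_t=\#\{s:r_s>r_t,\ r_s'<r_t'\}.$$
The count $N_t$ changes by at most $\max(a_t,b_t)$, and $r_t-r_t'=a_t-b_t$. Therefore, as in Durbin and Stuart (1951),
$$\|\mathbf r'-\mathbf r\|^2=2\sum_tr_t(a_t-b_t)=2\sum_{\text{discordant }\{s,t\}}|r_t-r_s|.$$
Grouping the pairs by the member with the larger value of $r$ bounds this below by $\sum_t2(1+\dots+a_t)\ge\sum_ta_t^2$. Grouping by the other member gives the lower bound $\sum_tb_t^2$. Since $\max(a_t,b_t)^2\le a_t^2+b_t^2$, (A.3) follows.

Sorting two vectors does not increase their Euclidean distance. Thus
$$\|\mathbf x'-\mathbf r'/(n+1)\|\le\|\mathbf x'-\mathbf x\|+\|\mathbf x-\mathbf r/(n+1)\|,$$
and the triangle inequality gives (A.4). ∎

By M.1, there is a constant $c$ such that
$$\big|F_i\{(x-m)e^{-s}\}-F_i\{(x-m')e^{-s'}\}\big|\le c\big(|s-s'|+e^{-s'}|m-m'|\big). \tag{A.5}$$
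Taking $m'=s'=0$ and using M.2 gives $\|\mathbf V_i-\mathbf U_i\|=O_p(1)$. Lemma A.1 and (A.1) then yield
$$\|\widetilde{\mathbf U}_i-\mathbf U_i\|=O_p(1),\qquad\|\widehat{\mathbf F}-\mathbf F^\circ\|=O_p(1). \tag{A.6}$$
Since $Z_T=O_p(1)$, part (ii) follows from (A.2).

**Part (iii).** By (A.2),
$$\|\mathbf D\|\le2\|\widehat{\mathbf F}-\mathbf C_0\|=O_p(1),\qquad R_T(\widehat{\mathbf w})\le Z_T^2+2\langle\widehat{\mathbf F}-\mathbf F^\circ,\mathbf D\rangle.$$
We must show that the last inner product is $o_p(1)$. The vector $\widehat{\mathbf F}-\mathbf F^\circ$ need not be small. We show instead that it is asymptotically orthogonal to $\mathbf D$, using the fact that $D$ is a difference of two distribution functions.

First,
$$\sup_u|D(u)|=o_p(1). \tag{A.7}$$
Indeed, by M.3 and (A.6), the number of points $\widetilde U_t$ in each cell of any fixed cubic grid tends to infinity in probability. Since $\|\mathbf D\|=O_p(1)$, the minimum of $|D|$ on each cell is $o_p(1)$. The function $D$ is 2-Lipschitz in each coordinate and the mesh is arbitrary, so (A.7) follows.

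Call a sequence of random functions on a cube *tame* if it is bounded in probability in the supremum norm and asymptotically uniformly equicontinuous in probability. Finite linear combinations of tame sequences with bounded random coefficients are tame. Composing a tame sequence with random maps that converge uniformly in probability to the identity changes it by $o_p(1)$ uniformly, and so preserves tameness. Fix $\epsilon>0$.

*Step 1: Reduction to finitely many perturbations.* We construct $\mathcal F_{t-1}$-measurable labels $z_t\in\{1,\dots,q\}$ and a finite collection $\mathcal G$ of arrays $\gamma=(\gamma_{ji})_{j\le q,\,i\le p}$ of functions in $C_c^\infty(0,1)$. With
$$V^\gamma_{it}=U_{it}+T^{-1/2}\gamma_{z_ti}(U_{it}),$$
they will satisfy
$$\liminf_T\ \Pr\Big\{\min_{\gamma\in\mathcal G}\sum_i\|\mathbf V_i-\mathbf V_i^\gamma\|\le\epsilon\Big\}\ge1-\epsilon. \tag{A.8}$$

Restrict $\widehat b$ to a large ball. Truncate and round $(A_{1t},\dots,A_{pt})$ to a finite grid, call the result $(A'_{1t},\dots,A'_{pt})$, and let $z_t$ index its value. By uniform integrability, $\sup_tE|A_{it}-A'_{it}|^2$ can be made arbitrarily small. Then round $\widehat b$ to a point $b'$ of a sufficiently fine finite net. By M.2 and (A.5), replacing $(m_{it},s_{it})^\top$ with $T^{-1/2}A'_{it}b'$ changes $\mathbf V_i$ by an arbitrarily small amount in norm, outside an event of arbitrarily small limiting probability.

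For a fixed label and a fixed $b'$, write $A'_{it}b'=(m_0,s_0)^\top$. The functions
$$\sqrt T\big[F_i\{(x-m_0/\sqrt T)e^{-s_0/\sqrt T}\}-F_i(x)\big]$$
are uniformly bounded by (A.5), and they converge almost everywhere to $-f_i(x)(m_0+s_0x)$. Approximate this limit in $L_2(0,1)$, as a function of $u=F_i(x)$, by an element of $C_c^\infty(0,1)$. This defines one array $\gamma$ for each point of the net. Since $z_t$ is independent of $\varepsilon_t$, Markov's inequality and a union bound over the net give (A.8).

In Steps 2–4 we fix $\gamma\in\mathcal G$. Because $\mathcal G$ is finite, the conclusions also hold at the random minimizer in (A.8).

*Step 2: Expansion of the empirical distribution function.* Write $\gamma_j(u)=\{\gamma_{ji}(u_i)\}_{i\le p}$ and $\tau_j(u)=u+T^{-1/2}\gamma_j(u)$. For large $T$, $\tau_j$ is a coordinatewise increasing homeomorphism of the unit cube, and $V_t^\gamma=\tau_{z_t}(U_t)$. Put $\pi_j=T^{-1}\#\{t:z_t=j\}$. For a bounded measurable function $k$, define
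$$\mathbb G_j^k(B)=T^{-1/2}\sum_{t:z_t=j}\Big\{k(U_t)I(U_t\in B)-\int_Bk\,dC_0\Big\}.$$

The labels are predictable. By Doob's optional skipping theorem, the $U_t$ with $z_t=j$ therefore form an initial segment of an i.i.d. sequence with law $C_0$. (Append independent copies after time $T$.) For a Donsker class, the sequential empirical process converges weakly to the Kiefer–Müller process (van der Vaart and Wellner, 1996, Thm. 2.12.1). Apply this to the bounded VC classes $\{kI_{[0,y]}\}$ and $\{kI_{[y,1]}\}$. Since $C_0$ has uniform margins, both $\mathbb G_j^k([0,y])$ and $\mathbb G_j^k([y,1])$ are tame in $y$.

Let $H$ be the empirical distribution function of the $V_t^\gamma$. Then
$$H(v)=\sum_l\Big\{\pi_lC_0(\tau_l^{-1}v)+T^{-1/2}\mathbb G_l^1([0,\tau_l^{-1}v])\Big\}. \tag{A.9}$$
The same formula without the maps $\tau_l$ represents $H^\circ$. Hence, uniformly in $t$,
$$\sqrt T\{H(V_t^\gamma)-H^\circ(U_t)\}=\sum_l\pi_l\sqrt T\{C_0(\tau_l^{-1}\tau_{z_t}U_t)-C_0(U_t)\}+o_p(1).$$
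By Rademacher's theorem, M.3, and bounded convergence,
$$\sqrt T\{C_0(\tau_l^{-1}\tau_j\,\cdot)-C_0\}\to\nabla C_0^\top(\gamma_j-\gamma_l)\quad\text{in }L_2(dC_0).$$
Choose a continuous vector function $\varphi$ with compact support in $(0,1)^p$ that is sufficiently close to $\nabla C_0$ in $L_2(dC_0)$. Set
$$k_{jl}=\varphi^\top(\gamma_j-\gamma_l),\qquad\eta_t=T^{-1/2}\sum_l\pi_lk_{z_tl}(U_t),\qquad F_t^\gamma=\frac T{T+1}H(V_t^\gamma).$$
The law of large numbers, applied to the largest squared approximation error over $(j,l)$, gives
$$\|\mathbf F^\gamma-\mathbf F^\circ-\boldsymbol\eta\|\le\epsilon+o_p(1). \tag{A.10}$$

*Step 3: Comparison of ranks.* Let $\widetilde{\mathbf U}_i^\gamma$ be the ranks of $\mathbf V_i^\gamma$ divided by $T+1$. There are no ties almost surely. By (A.9), the $i$th margin $H_i$ of $H$ is such that $\sqrt T\{H_i(v)-v\}$ is tame.

Let $\Theta$ interpolate $H_i$ linearly on the grid of mesh $1/n$. For fixed $n$, all slopes of $\Theta$ lie in $[1/2,2]$ with probability tending to one. Also, $\sqrt T\sup|\Theta-H_i|$ is at most the modulus of continuity of the tame sequence at $1/n$. Applying (A.4) to $\mathbf x=\Theta(\mathbf V_i^\gamma)$ and $\mathbf x'=\Theta(\mathbf V_i)$ gives
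$$\|\widetilde{\mathbf U}_i-\widetilde{\mathbf U}_i^\gamma\|\le4\|\mathbf V_i-\mathbf V_i^\gamma\|+2\sqrt T\sup|\Theta-H_i|+2T^{-1/2}.$$
Letting $T\to\infty$ and then $n\to\infty$, we obtain
$$\|\widetilde{\mathbf U}_i-\widetilde{\mathbf U}_i^\gamma\|\le4\|\mathbf V_i-\mathbf V_i^\gamma\|+o_p(1). \tag{A.11}$$

*Step 4: Orthogonality.* Let $K_{jl}(y)=\int_{[y,1]}k_{jl}\,dC_0$. This function is continuously differentiable because $k_{jl}c_0$ is continuous with compact support. Since $k_{jl}=-k_{lj}$, we have $\sum_{j,l}\pi_j\pi_lK_{jl}=0$. Therefore
$$\sum_t\eta_tI(V_t^\gamma\ge y)=\sum_{j,l}\pi_l\,\mathbb G_j^{k_{jl}}([\tau_j^{-1}y,1])+\sum_{j,l}\pi_j\pi_l\sqrt T\{K_{jl}(\tau_j^{-1}y)-K_{jl}(y)\}.$$
Each scaled difference in the last sum converges uniformly to the continuous function $-\nabla K_{jl}^\top\gamma_j$. The left side is thus tame.

Now replace $y_i$ by the $\lceil(T+1)y_i\rceil$th order statistic of $\mathbf V_i^\gamma$, taking the order statistics numbered $0$ and $T+1$ to be $0$ and $1$. This map converges uniformly in probability to the identity. Hence
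$$\mathbb H(y)=\sum_t\eta_tI(\widetilde U_t^\gamma\ge y)$$
is also tame.

Write $D(u)=\mu([0,u])$, where $\mu$ is a difference of two copula measures, and put $\mathbf D^\gamma=\{D(\widetilde U_t^\gamma)\}_t$. Divide the cube into $n^p$ equal cells. The $\mu$-measure of a cell is an alternating sum of $2^p$ values of $D$, so
$$|\langle\boldsymbol\eta,\mathbf D^\gamma\rangle|=\Big|\int\mathbb H\,d\mu\Big|\le2\sup_{|y-y'|_\infty\le1/n}|\mathbb H(y)-\mathbb H(y')|+(2n)^p\sup|\mathbb H|\,\sup|D|.$$
By (A.7), letting $T\to\infty$ and then $n\to\infty$ gives $\langle\boldsymbol\eta,\mathbf D^\gamma\rangle=o_p(1)$.

*Step 5: Completion.* Work on the event in (A.8), with $\gamma$ the minimizer. From (A.3), (A.10), (A.11), and the Lipschitz property of $D$,
$$\|\mathbf D-\mathbf D^\gamma\|\le8\epsilon+o_p(1),\qquad\|\widehat{\mathbf F}-\mathbf F^\circ-\boldsymbol\eta\|\le7\epsilon+o_p(1).$$
Decompose
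$$\langle\widehat{\mathbf F}-\mathbf F^\circ,\mathbf D\rangle=\langle\widehat{\mathbf F}-\mathbf F^\circ,\mathbf D-\mathbf D^\gamma\rangle+\langle\widehat{\mathbf F}-\mathbf F^\circ-\boldsymbol\eta,\mathbf D^\gamma\rangle+\langle\boldsymbol\eta,\mathbf D^\gamma\rangle.$$
Its absolute value is at most
$$8\epsilon\|\widehat{\mathbf F}-\mathbf F^\circ\|+7\epsilon(\|\mathbf D\|+8\epsilon)+o_p(1).$$
Both norms are $O_p(1)$ and do not depend on $\epsilon$. Since $\epsilon$ is arbitrary, part (iii) follows. The final assertion of the theorem follows from $L_T(\widehat{\mathbf w})/\ell_T=1+R_T(\widehat{\mathbf w})/\ell_T$. ∎

### A.3. Proof of Proposition 1

For a copula $C$, define an operator on $L_2(dC)$ by
$$(\mathcal A_Cg)(y)=\int g(x)\{I(y\le x)-C(x)\}\,dC(x).$$
Its squared Hilbert–Schmidt norm is $\kappa(C)=\int C(1-C)\,dC$. Denote its squared operator norm by $\lambda(C)$. Passing to the adjoint gives
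$$\lambda(C)=\sup\Big\{\int\Big(\int_{[0,x]}f\,dC\Big)^2dC(x):\ \int f\,dC=0,\ \int f^2dC=1\Big\}. \tag{A.12}$$

**LEMMA A.2.** *For every $p\ge2$, $\max_C\kappa(C)=5/24$ and $\max_C\lambda(C)=\omega^{-2}$.*

*Proof.* Since $C(x)\le x_1$, we have $C(x)\{1-C(x)\}\le u(1-u)$ with $u=\min(x_1,1/2)$. The first margin is uniform, so
$$\kappa(C)\le\int_0^{1/2}u(1-u)\,du+\frac18=\frac5{24}.$$

For $\lambda$, take $f$ as in (A.12). Let $Q(u)$ be the integral over $[0,u]$ of the decreasing rearrangement of $f$. Then $Q$ is concave, $Q(0)=Q(1)=0$, and $\int_0^1Q'^2=1$. For a set $B$ of $C$-measure $u$,
$$-Q(1-u)\le\int_Bf\,dC\le Q(u).$$
Replacing $f$ by $-f$ reflects $Q$ about $1/2$. We may therefore assume that $Q$ has a maximizer $a\in(0,1/2]$.

On $[0,a]$, let $Q_+$ and $Q_-$ be the maximum and minimum of $Q(u)$ and $Q(1-u)$. Both are nondecreasing, with $Q_+(a)=Q(a)$ and $Q_-(a)=Q(1-a)$. Using $C(x)\le x_1$ again gives $|\int_{[0,x]}f\,dC|\le Q_+(x_1\wedge a)$. The objective in (A.12) is thus at most
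$$M=\int_0^aQ_+^2+(1-a)Q(a)^2.$$

Almost everywhere on $[0,a]$, we have $Q_+'(u)^2+Q_-'(u)^2=Q'(u)^2+Q'(1-u)^2$. The function $Q$ on $[a,1-a]$, followed by $Q_-$ in reverse, descends from $Q(a)$ to zero over an interval of length $1-a$. By the Cauchy–Schwarz inequality,
$$1\ge\int_0^aQ_+'^2+\frac{Q(a)^2}{1-a}.$$
Since $\omega a<\pi$, integration by parts gives
$$\int_0^a(Q_+'^2-\omega^2Q_+^2)=\int_0^a\{Q_+'-\omega\cot(\omega u)Q_+\}^2du+\omega\cot(\omega a)Q(a)^2.$$
The boundary term at zero vanishes because $Q_+(u)^2/u\le\int_0^uQ_+'^2\to0$. With $y=\omega(1-a)$, the last three displays imply
$$1-\omega^2M\ge\omega Q(a)^2\{\cot(\omega-y)-y+1/y\}. \tag{A.13}$$

Let arccot take values in $(0,\pi)$. The function $y+\operatorname{arccot}(y-1/y)$ has derivative
$$\frac{y^2-2}{y^2-1+y^{-2}}.$$
Its minimum on $(0,\infty)$ is therefore attained at $y=\sqrt2$ and equals $\omega$. Thus $0<\omega-y\le\operatorname{arccot}(y-1/y)$, and the right side of (A.13) is nonnegative. This proves $\lambda(C)\le\omega^{-2}$.

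To attain the bounds, let $W$ be uniform on $[0,1]$. Put $W'=W$ if $W\le a$, and $W'=1+a-W$ otherwise. Let $C^{(a)}$ be the law of $(W,W',W,\dots,W)$, which for $p=2$ is the ordinal sum of the two Fréchet bounds. The lower orthant at the point corresponding to $W=w$ agrees, up to a null set, with the event $\{W\le w\wedge a\}$. Hence $\kappa(C^{(1/2)})=5/24$.

For $a=1-\sqrt2/\omega$, take $Q(u)$ proportional to $\sin(\omega u)$ on $[0,a]$ and linear on $[a,1]$ with $Q(1)=0$. Set $f=Q'(W)$, normalized to have unit norm. The objective in (A.12) equals $\int_0^aQ^2+(1-a)Q(a)^2$. The squared term in the integration by parts and the right side of (A.13) both vanish. Hence $\lambda(C^{(a)})=\omega^{-2}$. ∎

**Part (i).** Given $U_t$, the variable $(T+1)F_t^\circ-1$ is binomial with parameters $T-1$ and $v=C_0(U_t)$. The conditional mean squared error of $F_t^\circ$ is
$$\frac{(T-1)v(1-v)+(1-2v)^2}{(T+1)^2}.$$
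Summing over $t$ gives
$$EZ_T^2=\frac{T\{(T-5)\kappa(C_0)+1\}}{(T+1)^2}. \tag{A.14}$$
For $T\ge5$, this is at most $T(5T-1)/\{24(T+1)^2\}<5/24$. For $T\le4$, it is at most $T/(T+1)^2$. The latter is at most $3/16$ when $T\ge3$, and at most $1/4$ always.

**Part (ii).** Let $\mathbb G=\sqrt T(H^\circ-C_0)$ and $X_T=(\int\mathbb G^2dC_0)^{1/2}$. Then
$$\sqrt TX_T=\sup_g\sum_t(\mathcal A_{C_0}g)(U_t),$$
where $g$ ranges over a countable dense subset of the unit ball of $L_2(dC_0)$. The summands are centered and bounded by one. By Lemma A.2, their variances are at most $\omega^{-2}$, and $EX_T\le\sqrt{5/24}$.

Bousquet (2002) showed that such a supremum $S$, with summand variances at most $\sigma^2$, exceeds
$$ES+\{2x(T\sigma^2+2ES)\}^{1/2}+x/3$$
with probability at most $e^{-x}$. Therefore
$$\Pr\Big\{X_T>\sqrt{5/24}+\sqrt{2x(\omega^{-2}+T^{-1/2})}+\frac x{3\sqrt T}\Big\}\le e^{-x}. \tag{A.15}$$

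It remains to compare $X_T$ with $Z_T$. By definition, $|Z_T-(\int\mathbb G^2dH^\circ)^{1/2}|\le T^{-1/2}$. With $k(y,x)=I(y\le x)-C_0(x)$,
$$\int\mathbb G^2d(H^\circ-C_0)=T^{-2}\sum_{r,s,t}\Big\{k(U_r,U_t)k(U_s,U_t)-\int k(U_r,x)k(U_s,x)\,dC_0(x)\Big\}.$$
This kernel is bounded by two and has mean zero in each argument when the other two are fixed. In the second moment, every term with an index appearing exactly once vanishes. Only $O(T^3)$ terms remain, so the second moment is $O(T^{-1})$ with an absolute constant.

Thus $Z_T-X_T\to0$ in probability, uniformly in $p$ and $C_0$. Apply (A.15) with $x'<x$ and let $x'\uparrow x$. ∎

### A.4. Proof of Theorem 2

*Step 1: The candidates.* Let $C$ be a copula whose density $c$ is continuous and positive on $[0,1]^p$. Let $\psi_1,\dots,\psi_m,\chi\in C_c^\infty((0,1)^p)$ be orthonormal in $L_2(dC)$. Write $\psi=(\psi_1,\dots,\psi_m)^\top$ and set
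$$\phi=\mathcal A_C\psi,\qquad\Sigma=\int\phi\phi^\top dC,\qquad\Phi(x)=\int_{[0,x]}\phi\,dC.$$
The function $\phi$ is continuous and has mean zero, and Fubini's theorem gives $\int\psi\Phi^\top dC=\Sigma$. The matrix $\Sigma$ is nonsingular: if $v^\top\phi=0$, the signed measure $v^\top\psi\,dC$ vanishes on all upper orthants, so $v=0$.

We can arrange either $\operatorname{tr}\Sigma>5/24-\epsilon$ for some $m$, or $\Sigma>\omega^{-2}-\epsilon$ with $m=1$. To see this, start from the appropriate extremal copula $C^{(a)}$ of Lemma A.2. It puts no mass on the boundary, so $C_c^\infty((0,1)^p)$ is dense in its $L_2$ space. The definitions of the two norms then give the required $\psi$ at $C^{(a)}$.

Next approximate $C^{(a)}$ uniformly by Bernstein copulas (Sancetta and Satchell, 2004), mixed with a vanishing positive proportion of the independence copula. Both the Gram matrix of $\psi$ and
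$$\Sigma=\iint\psi(x)\psi(y)^\top\{C(x\wedge y)-C(x)C(y)\}\,dC(x)\,dC(y)$$
converge under this approximation. Take a sufficiently close approximation, orthonormalize $\psi$ again, and choose $\chi$.

For sufficiently small $\eta>0$, the functions
$$C+\eta\psi_1,\quad\dots,\quad C+\eta\psi_m,\quad C-\eta\sum_k\psi_k$$
have positive densities and uniform margins. They are our $m+1$ candidates. Their averages have the form $C+v(\mathbf w)^\top\psi$, where $v(\mathbf w)$ ranges over a simplex containing zero in its interior.

*Step 2: The local models.* Fix $b\ge0$. For $h\in\mathbb R^m$, let the $Y_t$ be i.i.d. with distribution function
$$G_{T,h}=C+T^{-1/2}(h^\top\Phi+b\chi).$$
Its density relative to $dC$ is $1+T^{-1/2}g_h$, where $g_h=h^\top\phi+b\dot\chi/c$ and $\dot\chi=\partial_1\cdots\partial_p\chi$. For each $h$, this is positive for all large $T$. When it is not, put $G_{T,h}=C$. Give $h$ the prior $\nu=N(0,\tau\Sigma^{-1})$, and let $\overline P_T$ denote the joint law of $h$ and the data. The following stochastic orders hold for each fixed $h$, and also under $\overline P_T$.

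Let $\boldsymbol\Psi$ and $\boldsymbol\Phi$ have rows $\psi(\widetilde U_t)^\top$ and $\Phi(Y_t)^\top$. Put $\boldsymbol\chi=\{\chi(Y_t)\}_t$, $\mathbf c=\{C(\widetilde U_t)\}_t$, and $\mathbf y=\{C(Y_t)\}_t$. For large $T$,
$$\widehat{\mathbf C}(\mathbf w)=\mathbf c+\boldsymbol\Psi v(\mathbf w),\qquad\mathbf C_0=\mathbf y+T^{-1/2}(\boldsymbol\Phi h+b\boldsymbol\chi).$$
Since $\chi$ vanishes on the boundary, it does not affect the margins of $G_{T,h}$. Hence
$$\|\mathbf y-\mathbf c\|\le\sum_i\|\widetilde{\mathbf U}_i-\mathbf U_i\|+p\sup|h^\top\Phi|=O_p(1). \tag{A.16}$$
The Glivenko–Cantelli theorem and the law of large numbers give, in probability,
$$T^{-1}\boldsymbol\Psi^\top\boldsymbol\Psi\to I_m,\qquad T^{-1}\boldsymbol\Psi^\top\boldsymbol\Phi\to\Sigma,\qquad T^{-1}\boldsymbol\Psi^\top\boldsymbol\chi\to0,\qquad T^{-1}\|\boldsymbol\chi\|^2\to1.$$

The unconstrained minimizer of the loss is
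$$v^*=(\boldsymbol\Psi^\top\boldsymbol\Psi)^{-1}\boldsymbol\Psi^\top(\mathbf C_0-\mathbf c)=O_p(T^{-1/2}).$$
It lies in the simplex with probability tending to one, and then $R_T(\mathbf w)=\|\boldsymbol\Psi\{v(\mathbf w)-v^*\}\|^2$.

Take any sequence of weighting rules and define
$$S_T=\sqrt T\big\{v(\mathbf w)-(\boldsymbol\Psi^\top\boldsymbol\Psi)^{-1}\boldsymbol\Psi^\top(\mathbf y-\mathbf c)\big\},$$
with $S_T=0$ if the inverse does not exist. This is a function of the data alone, and
$$\sqrt{R_T(\mathbf w)}=\{1+o_p(1)\}\,|S_T-\Sigma h|+o_p(1). \tag{A.17}$$

*Step 3: The Bayes bound.* Let $E_C$ denote expectation under i.i.d. sampling from $C$, and let $\Lambda_T(h)$ be the likelihood ratio of $G_{T,h}$ against $C$. Put
$$\Lambda_T'(h)=\exp\Big\{T^{-1/2}\sum_tg_h(Y_t)-\frac12\int g_h^2\,dC\Big\}.$$
For fixed $h$, the function $g_h$ is bounded and centered. Thus $\Lambda_T/\Lambda_T'\to1$ in probability, and both sequences have bounded second moments. It follows that $E_C|\Lambda_T-\Lambda_T'|\to0$.

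On the event
$$\Omega_A=\Big\{\Big|T^{-1/2}\sum_t(\phi^\top,\dot\chi/c)(Y_t)\Big|\le A\Big\},$$
we have $\Lambda_T'(h)\le e^{A(|h|+b)}$, which is $\nu$-integrable. Since also $E_C\Lambda_T=1$, dominated convergence yields
$$\int E_C\{|\Lambda_T-\Lambda_T'|I_{\Omega_A}\}\,d\nu\to0. \tag{A.18}$$

Given the data, $\Lambda_T'(h)\nu(dh)$ is proportional to a normal law with covariance $\tau(1+\tau)^{-1}\Sigma^{-1}$. By Anderson's (1955) inequality, a centered normal vector puts at least as much mass on a ball centered at zero as on any translate of that ball. The normalized measure therefore gives the set $\{h:|S_T-\Sigma h|^2>x\}$ mass at least
$$\alpha(x)=\Pr\Big\{\frac\tau{1+\tau}|N|^2>x\Big\},\qquad N\sim N(0,\Sigma).$$
Using (A.18) twice,
$$\overline P_T(|S_T-\Sigma h|^2>x)\ge\alpha(x)\overline P_T(\Omega_A)-o(1).$$

Given $h$, the vector defining $\Omega_A$ has mean $O(|h|+b)$ and bounded variance. Hence $\inf_T\overline P_T(\Omega_A)\to1$ as $A\to\infty$. By (A.17) and the continuity of $\alpha$,
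$$\liminf_T\overline P_T\{R_T(\mathbf w)>x\}\ge\alpha(x). \tag{A.19}$$

This holds for every sequence of rules. Integrating over $x$ and applying Fatou's lemma bounds the limiting Bayes mean below by $\tau(1+\tau)^{-1}\operatorname{tr}\Sigma$. A supremum over $\mathcal P$ is at least a prior average. Letting $\tau\to\infty$ proves parts (i) and (ii).

*Step 4: The ratio.* Take the pair of candidates from part (ii), and set $\tau=1$. With probability tending to one, $\sqrt{\ell_T}$ is the distance of $\mathbf C_0-\mathbf c$ from the column space of $\boldsymbol\Psi$. By (A.16) and the limits following it,
$$|\sqrt{\ell_T}-b|\le\sum_i\|\widetilde{\mathbf U}_i-\mathbf U_i\|+(p+1)\sup|h^\top\Phi|+o_p(1).$$
By (A.1), the first two terms on the right have means bounded independently of $T$ and $b$. There is therefore a constant $A$, independent of $b$, with
$$\limsup_T\overline P_T(|\sqrt{\ell_T}-b|>A)\le\delta/2.$$

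Choose $b=\sqrt B+A$, and choose $x>0$ with $\alpha(x)\ge1-\delta/2$. By (A.19), the event
$$B\le\ell_T\le(\sqrt B+2A)^2,\qquad R_T(\mathbf w)>x$$
has lower limiting probability at least $1-\delta$. Part (iii) follows with $c=x/(\sqrt B+2A)^2$. ∎

### A.5. Proof of Theorem 3

Let $\mathbf A$ and $\mathbf E$ be the $T\times K$ matrices with columns
$$\widehat{\mathbf C}_k-\mathbf C_0\qquad\text{and}\qquad\overline{\mathbf C}_k-\widehat{\mathbf C}_k-(\widetilde{\mathbf C}-\mathbf C_0),$$
respectively. On $\mathcal W$, the loss is $\|\mathbf A\mathbf w\|^2$, the CV criterion is $\|(\mathbf A+\mathbf E)\mathbf w\|^2$, and $\|\mathbf E\mathbf w\|\le e$ with $e=\Delta_T+\zeta_T$.

Put $\mathbf d=\widehat{\mathbf w}_{CV}-\mathbf w^*$ and $R=R_T(\widehat{\mathbf w}_{CV})$. The first-order condition for $\mathbf w^*$ gives $\|\mathbf A\mathbf d\|^2\le R$. Since $\sum_kd_k=0$, we also have $\|\mathbf E\mathbf d\|\le\Delta_T|\mathbf d|_1$. Comparing the CV criterion at the two weight vectors yields
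$$R\le-2\langle\mathbf A\mathbf d,\mathbf E\widehat{\mathbf w}_{CV}\rangle-2\langle\mathbf A\mathbf w^*,\mathbf E\mathbf d\rangle+\|\mathbf E\mathbf w^*\|^2\le2e\sqrt R+2\Delta_T|\mathbf d|_1\sqrt{\ell_T}+e^2.$$
Using $2e\sqrt R\le R/2+2e^2$, we obtain
$$R\le6e^2+4\Delta_T|\mathbf d|_1\sqrt{\ell_T}.$$
The bound $|\mathbf d|_1\le2$ gives (4). Alternatively, $|\mathbf d|_1^2\le R/(T\rho_T)$ and $\ell_T\le T$. The last term is then at most
$$4\Delta_T\sqrt{R/\rho_T}\le R/2+8\Delta_T^2/\rho_T,$$
which gives (5).

To bound $\zeta_T$, consider a fold $B_j$ of size $n$, and let $\|\cdot\|_j$ be the norm restricted to it. Changing the denominator of $\widetilde{\mathbf C}$ from $n$ to $n+1$ costs at most $\sqrt n/(n+1)\le1/2$ in this norm. Lemma A.1 therefore gives
$$\|\widetilde{\mathbf C}-\mathbf C_0\|_j\le\frac12+Z_{(j)}+2\sqrt2\sum_i\Big\{\|\mathbf V_i-\mathbf U_i\|_j+\Big\|\mathbf U_i-\frac{\mathbf r_i^{(j)}}{n+1}\Big\|_j\Big\}.$$
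Here $Z_{(j)}$ is $Z_T$ computed within the fold, and $\mathbf r_i^{(j)}$ contains the within-fold ranks of the innovations. By (A.14), $EZ_{(j)}^2\le1/4$.

Square this inequality and sum over $j$. Since $p$ is fixed and $\|\mathbf V_i-\mathbf U_i\|=O_p(1)$, (A.1) gives $\zeta_T^2=O_p(J)$. Dividing (4) by $\ell_T$ proves the last assertion. ∎
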